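# Finding the Most Frequent Motif of a Template in Temporal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A static template, such as a triangle, gives rise to exponentially many temporal motifs with $\ell$ edges. Current methods count all $N$ of them, although an analyst often keeps only the most frequent. We ask whether that motif can be found without going through all the others, and we answer negatively for every template, even a single edge.

Under the Strong Exponential Time Hypothesis, no algorithm finds a motif within a factor $1+\varepsilon$ of the top count in time $N^{1-\gamma}\mathrm{poly}(m,1/\varepsilon)$, where $m$ is the number of temporal edges and $\gamma>0$ is any constant. We also locate the best ratio achievable in polynomial time. Ratio $2^{m^{1-\gamma}}$ is NP-hard, and under the Exponential Time Hypothesis the optimal ratio is $2^{m/(\log m)^{\Theta(1)}}$. Finally, we reduce the cost of counting all the motifs from $O(N)$ to $O(N^{0.69})$ operations per processed edge.

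## 1 Introduction

Small recurring subgraphs, called *motifs*, are a standard tool for describing networks. When edges carry timestamps, the order of the interactions matters as well as their topology. The *temporal motifs* of Paranjape et al. [16] capture both: they are ordered sequences of $\ell$ directed edges that occur within a time $\delta$.

This expressiveness makes temporal motifs numerous. A triangle supports 800 motifs with five edges and more than nine million with ten. Since the relevant motif is rarely known in advance, Sarpe and Vandin [17] proposed to count all the motifs of a static *template* $H$ at once, and designed the algorithm odeN for this task. Its worst-case running time is proportional to the number $N$ of motifs.

This cost is unavoidable when all counts must be written down. However, the counts are often only a means of selecting a few motifs, as in the case study of [17], which discusses the motifs at the two ends of a ranking. For fixed $H$, any single count is computable in polynomial time, whatever $\ell$ is. It is therefore natural to ask:

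> *Can the most frequent motif of a template be found without counting them all?*

Our contributions, which hold for every fixed template, are the following.

- We prove that the linear dependence on $N$ is essentially optimal under the Strong Exponential Time Hypothesis. This holds even for approximation schemes polynomial in $1/\varepsilon$, and also for the least frequent motif (Theorem 4.3).
- We prove that it is NP-hard to come within a factor $2^{m^{1-\gamma}}$ of the top count, even when the network is one copy of $H$ and $\delta$ plays no role (Theorem 4.7). For comparison, no count exceeds $2^m$.
- We give a polynomial-time algorithm with ratio $2^{O(m\log\log m/\log m)}$ (Theorem 5.2). Under the Exponential Time Hypothesis, its exponent is optimal up to a polylogarithmic factor.
- We speed up exhaustive counting. The routine of [16] used inside odeN takes $O(nN)$ operations on $n$ temporal edges, and ours takes $O(nN^{0.69})$ when $n\ge\sqrt N$ (Theorem 5.1).

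## 2 Preliminaries

We first recall the setting of [16, 17], then state our problem and translate it into a problem on words.

**Definition 2.1.** A *temporal network* $T$ consists of $m$ directed edges $(x,y,t)$, where $x\neq y$ are nodes and $t$ is a timestamp. We assume that timestamps are distinct. Dropping directions and timestamps gives the simple graph $G_T$.

**Definition 2.2.** A *temporal motif* $M$ is a sequence of $\ell$ directed edges forming a weakly connected multigraph, considered up to renaming of its nodes. A *$\delta$-instance* of $M$ is a time-ordered sequence of $\ell$ edges of $T$ that equals $M$ up to such a renaming and spans time at most $\delta$. The *count* $C_M$ is the number of $\delta$-instances.

A *template* $H=(V_H,E_H)$ is a connected simple graph with at least one edge. It is fixed throughout, and hidden constants may depend on it. For $|E_H|\le\ell\le m$, let $\mathcal M(H,\ell)$ be the set of motifs with $\ell$ edges whose underlying simple graph is isomorphic to $H$. Let $N=|\mathcal M(H,\ell)|$.

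**Problem 1 (Top motif problem).** Given $T$, $\ell$ and $\delta$, find a motif in $\mathcal M(H,\ell)$ of maximum count.

We denote this maximum by $\mathrm{OPT}$. A motif $M$ is a *$\rho$-approximation* if $\rho\, C_M\ge \mathrm{OPT}$.

Let $\Sigma$ be the set of the $d=2|E_H|$ oriented edges of $H$. The automorphism group $\Gamma$ of $H$ acts on words over $\Sigma$ letter by letter. A word is *covering* if it contains an orientation of every edge of $H$.

Each covering word $u\in\Sigma^\ell$ defines a motif $M_u$. Each motif of $\mathcal M(H,\ell)$ arises from exactly one $\Gamma$-orbit of covering words, and this orbit has size $|\Gamma|$. At most $|E_H|(d-2)^\ell$ words are not covering, so $N=\Theta(d^\ell)$.

An *occurrence* of $u$ in a word $w$ is a set of positions of $w$ that spells $u$. We write $\binom wu$ for the number of occurrences. A *factor* is a contiguous subword.

There are at most $m^{|E_H|}$ copies $h$ of $H$ in $G_T$, and we identify each with $H$ by a fixed isomorphism. The temporal edges on $h$, in time order, then form a word over $\Sigma$, called the *timeline* of $h$. If $c_h(u)$ is the number of occurrences of $u$ in this timeline that span time at most $\delta$, then

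$$C_{M_u}=\sum_h\sum_{\varphi\in\Gamma}c_h(\varphi u).\tag{1}$$

Each term is computable in polynomial time, by fixing the first edge and running the usual dynamic program for subsequences.

Conversely, a list $\mathcal W$ of words defines a network on $V_H$. We place the letters of each word at consecutive integer times, let $\delta$ be the maximum length of a word, and leave more than $\delta$ time between words. In this network, every covering word $u$ satisfies

$$C_{M_u}=\sum_{w\in\mathcal W}\sum_{\varphi\in\Gamma}\binom{w}{\varphi u}.\tag{2}$$

**Example 2.3.** Let $H$ be an edge, with orientations $0$ and $1$, and let $\mathcal W$ consist of the word $0101$. For $\ell=2$ there are two motifs. Their counts are $C_{M_{00}}=1+1$ and $C_{M_{01}}=3+1$, so $M_{01}$ is the top motif.

We use two standard hypotheses on formulas with $\nu$ variables [8, 9]. The *Exponential Time Hypothesis* (ETH) states that 3-SAT has no $2^{o(\nu)}$-time algorithm. The randomized *Strong Exponential Time Hypothesis* (SETH) states that for every $\gamma>0$ there is a $c$ such that $c$-SAT has no randomized $O(2^{(1-\gamma)\nu})$-time algorithm.

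We also use a weak form of the inapproximability of the clique number $\mathrm{cl}(G)$.

**Theorem 2.4 (Håstad [6], Zuckerman [19]).** Given a graph $G$ with $k$ vertices and an integer $k_0\le k$, it is NP-hard to distinguish $\mathrm{cl}(G)\ge k_0$ from $\mathrm{cl}(G)\le k_0/\sqrt k$.

## 3 Related Works

Known lower bounds for temporal motifs concern the count of a *given* motif. Liu et al. [11] proved NP-hardness for stars with an unbounded number of leaves. Madathil et al. [13] obtained a parameterized dichotomy for counting homomorphisms from totally ordered patterns. In both cases the hardness requires the static pattern to grow. In our setting that pattern is fixed and each count is easy, so the difficulty lies only in choosing the motif.

In combinatorics on words, Fang [3] studied the extremal behaviour of $\max_u\binom wu$. Its computation has been asked about on Theoretical Computer Science Stack Exchange, under the name "commonest subsequence". We know of no published lower bound on its approximability, and Theorem 4.7 gives a nearly tight one for binary words. Kosche et al. [10] proved NP-hardness for problems on words that are absent from all windows of a text, which correspond to motifs of count zero.

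The closest inapproximability result we know is due to Lyngsø and Pedersen [12], who reduced Clique to finding the most probable output of a hidden Markov model. Their reduction designs the states and transitions of the model. In Theorem 4.7 only a single word can be designed, and all of its subsequences compete.

Several of our tools come from earlier work:

- The embedding of a graph into a set of integer differences follows Codenotti et al. [1].
- Marking the start of a codeword with a reserved prefix goes back to Gilbert [4].
- Splitting a pattern into parts joined by matrix multiplication is the method of Nešetřil and Poljak [14] and Williams [18].
- Approximating by exhaustive search on small blocks is in the spirit of Halldórsson [5].

## 4 Lower Bounds

Section 4.1 outlines the two reductions. Section 4.2 treats accurate solutions, and Section 4.3 treats polynomial-time approximation. The proofs are in Appendix A.

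### 4.1 Overview

To obtain the exponent $1$ in $N^{1-o(1)}$, a motif must encode an assignment with almost no redundancy. We therefore start from random timelines, in which all motifs have the same expected count. Inserting short words at random places, with multiplicities given by inclusion–exclusion, raises each count in proportion to a score of our choice. The score we choose tests satisfiability.

This gives only a small gap, and it needs many time windows. For a large gap we use a single timeline, since concatenation then multiplies gaps. The timeline consists of long runs of zeros separated by short runs of ones. A frequent subsequence takes about half of each long run, so its ones form a rigid pattern that can slide along the timeline. We arrange that the number of profitable shifts tracks the clique number of a graph.

### 4.2 Accurate Solutions

For $P\subseteq(\Sigma^b)^c$, let $f_P(u)$ be the number of factorizations $u=y_0v_1y_1\cdots v_cy_c$ with $(v_1,\dots,v_c)\in P$, where the $y_i$ may be empty. The first lemma plants any such score into the counts.

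**Lemma 4.1.** Fix $c\ge1$ and $\sigma\in\{-1,1\}$. Let $\ell$ be large, let $P\subseteq(\Sigma^b)^c$, and suppose $1\le s=cb\le\ell$. There are reals $\beta>0$ and $0\le\alpha\le\ell^{O(s)}\beta$, and a randomized $\ell^{O(s)}$-time algorithm producing a list $\mathcal W$, such that with probability at least $0.99$,

$$\Big|\sum_{w\in\mathcal W}\binom wu-\alpha-\sigma\beta f_P(u)\Big|\le\frac{\beta}{4|\Gamma|}\qquad\text{for all }u\in\Sigma^\ell .$$

The second lemma provides a score that survives the sum over $\Gamma$ in (2).

**Lemma 4.2.** Fix $c\ge2$. From a $c$-CNF formula with $\nu$ variables one can compute, in time $2^{O(\nu^{2/3})}$, integers $q=\Theta(\nu^{1/3})$ and $b=\Theta(\nu^{2/3})$ and a set $P\subseteq(\Sigma^b)^c$ with the following properties. Let $\ell=qb$ and $F(u)=\sum_{\varphi\in\Gamma}f_P(\varphi u)$.

1. $d^\ell=2^{(1+o(1))\nu}$.
2. $F(u)\le\binom qc$ for all $u\in\Sigma^\ell$, and equality implies that the formula is satisfiable.
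3. If the formula is satisfiable, some covering word attains equality.

Combining the two lemmas gives our first main result.

**Theorem 4.3.** Assume SETH, and fix a template $H$ and $0<\gamma<1$. No randomized algorithm finds a $(1+\varepsilon)$-approximation for Problem 1 with probability at least $2/3$ in time $N^{1-\gamma}\mathrm{poly}(m,1/\varepsilon)$. This holds even for networks on $|V_H|$ nodes with $m,1/\varepsilon\le N^{o(1)}$. The same bound holds for finding a motif whose count is at most $1+\varepsilon$ times the minimum.

By (1), time $N\cdot\mathrm{poly}(m)$ suffices for an exact solution, so the exponent of $N$ is tight.

### 4.3 Polynomial-Time Approximation

Let $(G,k_0)$ be an instance of Theorem 2.4 on the vertices $1,\dots,k$, with $k$ large. All asymptotic notation in the construction refers to $k\to\infty$.

**A sliding problem.** Define

$$a_v=v+4k^2v^2+16k^4v^3,\qquad L=a_k,\qquad t=\lceil k^{1/5}\rceil,\qquad K=6L(t+1).$$

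Let $\mathcal D$ consist of $0$ and all differences $a_v-a_{v'}$ with $v,v'$ adjacent in $G$.

We call the integers $0,\dots,K$ *sites*. The *bonus sites* are $f_i=6Li+1$ for $1\le i\le t$. The *holes* are the sites $f_i+2y$ with $|y|\le L$ and $y\notin\mathcal D$. Note that the intervals $[f_i-2L,f_i+2L]$ are disjoint.

The weight $\lambda(p)$ of an integer $p$ is:

- $2$ if $p$ is an even site or a bonus site;
- $0$ if $p$ is a hole or is not a site;
- $1$ otherwise.

For a nonempty set of integers $X=\{p_1<\dots<p_r\}$, let

$$\psi(X)=\prod_{i=1}^r\lambda(p_i)\prod_{i=1}^{r-1}\frac1{\sqrt{2(p_{i+1}-p_i)}},\qquad \Psi(X)=\sum_{z\in\mathbb Z}\psi(X+z).$$

**Lemma 4.4.** Every $X$ satisfies $\Psi(X)=O(t\,2^t\,\mathrm{cl}(G))$. If $\mathrm{cl}(G)\ge k_0$, some $X$ satisfies $\Psi(X)\ge2^{t+1}k_0$, and its size and diameter are computable from $k$ and $k_0$.

**A binary word.** Let $j$ be the least integer with $Q=\binom{2j-1}{j}\ge K^2$. Let $R$ be an even integer within distance $2$ of $4Q^2/\pi$, and let $A=2(KR)^2$. Then $j=O(\log k)$ and $K^4\le R=O(K^4)$.

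Set $r_p=0$, $2j-1$ or $2j$ according as $\lambda(p)=0$, $1$ or $2$, and define

$$W=0^A\,1^{r_0}\,0^R\,1^{r_1}\,0^R\cdots0^R\,1^{r_K}\,0^A .$$

This word has polynomial length and contains $Z=2A+KR$ zeros. For even $n$, let $B(n)=2^{-n}\binom n{n/2}$. We measure counts in units of $\Lambda=2^ZQ\,B(A)^2$.

**Lemma 4.5.** Every binary word $u$ satisfies $\binom Wu=O(\Lambda\,t\,2^t\,\mathrm{cl}(G))$. If $\mathrm{cl}(G)\ge k_0$, some word $u_0$ satisfies $\binom W{u_0}=\Omega(\Lambda\,2^tk_0)$, and its length is computable from $k$ and $k_0$.

**Amplification.** Let $\widehat W=W1^{2t}$ and $\theta=\Lambda\,8^tk_0/t$. The final run of ones prevents a subsequence from gaining much by moving the boundaries between consecutive copies.

**Lemma 4.6.** Let $J\ge1$. If $\mathrm{cl}(G)\ge k_0$, the word $(u_01^t)^J$ has at least $(4\theta)^J$ occurrences in $\widehat W^J$. If $\mathrm{cl}(G)\le k_0/\sqrt k$, every word has at most $\theta^J$ occurrences in $\widehat W^J$.

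This yields our second main result.

**Theorem 4.7.** Fix a template $H$ and $0<\gamma<1$. It is NP-hard to find a $2^{m^{1-\gamma}}$-approximation for Problem 1. Under ETH, there is a constant $C$ such that no polynomial-time algorithm finds a $2^{m/(\log m)^C}$-approximation.

Both statements hold when $G_T=H$ and $\delta$ exceeds the timespan of $T$, and they remain true if the algorithm may choose $\ell$. They also hold for maximizing $\binom wu$ over $u$, given a binary word $w$ of length $m$.

## 5 Algorithms

We now give two algorithms that complement the lower bounds. The first counts all motifs exactly, and the second approximates the top motif.

### 5.1 Algorithm Description

**FoldCount.** Without the duration constraint, the two halves of an occurrence interact only through its middle edge, so all counts are the entries of one matrix product. The constraint adds an interaction between the first and last edges, which we remove by folding time.

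1. Divide time into slots $[i\delta,(i+1)\delta)$. For each timeline and each nonempty slot, call the edges of that slot *early* and those of the next slot *late*.
2. Subtract $\delta$ from the late timestamps and merge the two lists, placing late edges first in ties. Call the result a *folded sequence*.
3. For each $k=1,\dots,\ell$, use one matrix product to count, for all words, the occurrences in folded sequences that consist of $\ell-k$ late edges followed by $k$ early edges.
4. Add the value found for $u''u'$, where $|u'|=k$, to the total of $u'u''$. Finally, sum over $\Gamma$ as in (1).

**BlockTop.** This algorithm has a parameter $b\geq1$. Write $\ell=b_1+\dots+b_k$ with $k=\lceil\ell/b\rceil$ and $1\le b_i\le b$. A *window* is the part of a timeline in an interval $[\tau,\tau+\delta]$, where $\tau$ is one of its timestamps.

BlockTop uses dynamic programming to maximize $\prod_i\binom{w_i}{u_i}$. The maximum is over all windows $w$, all factorizations $w=w_1\cdots w_k$, and all $u_i\in\Sigma^{b_i}$ such that $u=u_1\cdots u_k$ is covering. It returns $M_u$, or an arbitrary motif if no product is positive.

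### 5.2 Time Complexity and Guarantees

Let $\omega<2.376$ be the exponent of matrix multiplication [2].

**Theorem 5.1.** Given the timelines of $T$, of total length $n$, FoldCount computes all $N$ counts with $(n+\sqrt N)\,N^{(\omega-1)/2+o(1)}$ arithmetic operations. For $n\ge\sqrt N$ this is $O(nN^{0.69})$.

The recently announced bound $\omega\le9/4$ [15] lowers the exponent to $5/8+o(1)$.

**Theorem 5.2.** BlockTop runs in time $d^b\,\mathrm{poly}(m)$ and has ratio $|\Gamma|\,m^{|E_H|+1}\binom m{\lceil \ell/b\rceil-1}$. Consequently, ratio $2^{O(m\log\log m/\log m)}$ is achievable in polynomial time, and so is ratio $N^\gamma$ for every fixed $\gamma>0$.

## 6 Conclusions

We studied the problem of selecting the most frequent temporal motif of a template. Under SETH, an accurate selection has essentially the same dependence on the number of motifs as counting them all, which supports the exhaustive strategy of odeN. Under ETH, the best polynomial-time ratio is $2^{m/(\log m)^{\Theta(1)}}$. These are worst-case results for growing $\ell$, and we have not tested the algorithms experimentally.

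Several questions remain open. Theorem 4.3 uses an $\varepsilon$ that tends to zero, and we do not know whether a 2-approximation also needs time $N^{1-o(1)}$. Its networks use many time windows, so a single window might admit a faster exact algorithm. It would also be interesting to treat rankings by $Z$-score under a null model.

## References

[1] B. Codenotti, I. Gerace, S. Vigna. Hardness results and spectral techniques for combinatorial problems on circulant graphs. *Linear Algebra Appl.*, 1998.

[2] D. Coppersmith, S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.*, 1990.

[3] W. Fang. Maximal number of subword occurrences in a word. *AofA*, 2024.

[4] E. N. Gilbert. Synchronization of binary messages. *IRE Trans. Inform. Theory*, 1960.

[5] M. M. Halldórsson. Approximations of weighted independent set and hereditary subset problems. *J. Graph Algorithms Appl.*, 2000.

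[6] J. Håstad. Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Math.*, 1999.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[8] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 2001.

[9] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

[10] M. Kosche, T. Koß, F. Manea, V. Pak. Subsequences in bounded ranges: matching and analysis problems. arXiv:2207.09201, 2022.

[11] P. Liu, A. R. Benson, M. Charikar. Sampling methods for counting temporal motifs. *WSDM*, 2019.

[12] R. B. Lyngsø, C. N. S. Pedersen. The consensus string problem and the complexity of comparing hidden Markov models. *J. Comput. Syst. Sci.*, 2002.

[13] J. Madathil, K. Meeks, M. Roth. The parameterised complexity of temporal motif counting, and a Lovász-style isomorphism theorem. arXiv:2607.08614, 2026.

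[14] J. Nešetřil, S. Poljak. On the complexity of the subgraph problem. *Comment. Math. Univ. Carolin.*, 1985.

[15] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

[16] A. Paranjape, A. R. Benson, J. Leskovec. Motifs in temporal networks. *WSDM*, 2017.

[17] I. Sarpe, F. Vandin. odeN: simultaneous approximation of multiple motif counts in large temporal networks. *CIKM*, 2021.

[18] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 2005.

[19] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory Comput.*, 2007.

## A Proofs

We use Hoeffding's inequality [7]: the average of $r$ independent variables with values in $[0,a]$ differs from its mean by more than $x$ with probability at most $2e^{-2rx^2/a^2}$.

### Proof of Lemma 4.1

Let $n=\ell^6$. Choose $(n_0,\dots,n_c)$ uniformly among the tuples of nonnegative integers with sum $n$, and then choose independent uniform words $Y_i\in\Sigma^{n_i}$. For a tuple $z=(z_1,\dots,z_c)$ of words of length at most $b$, define

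$$Y(z)=Y_0z_1Y_1\cdots z_cY_c,\qquad \mu_z(u)=\mathbb E\binom{Y(z)}u .$$

The number of such tuples is at most $(2d^b)^c\le D$, where $D=(2d)^s$.

*The score as a signed combination.* Let $v\in P$. For a subset $I$ of its $s$ letter positions, let $v|_I$ be the tuple that keeps only the letters in $I$. By inclusion–exclusion,

$$\sum_I(-1)^{s-|I|}\mu_{v|_I}(u)$$

is the expected number of occurrences of $u$ in $Y(v)$ that use all $s$ inserted letters.

Such an occurrence consists of a factorization $u=y_0v_1\cdots v_cy_c$ and an occurrence of each $y_i$ in $Y_i$. By Vandermonde's identity, each factorization contributes

$$\frac{d^{s-\ell}}{\binom{n+c}c}\sum_{n_0+\dots+n_c=n}\ \prod_{i=0}^c\binom{n_i}{|y_i|}=d^{s-\ell}\,\frac{\binom{n+c}{\ell-s+c}}{\binom{n+c}c}=:\kappa ,$$

which does not depend on the factorization. Summing over $v\in P$, we obtain explicit integers $a_z$ with $|a_z|\le D$ and $\sum_za_z\mu_z=\sigma\kappa f_P$.

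For large $\ell$ we have $\binom{n+c}{\ell-s+c}\ge n^{\ell-s+c}/(2\,\ell!)$ and $\binom{n+c}c\le2n^c$. Hence

$$\kappa\ge\frac{(n/d)^{\ell-s}}{4\,\ell!}.\tag{3}$$

*Removing the signs.* Fix the lengths of the $z_i$, with sum $s'$, and choose their letters uniformly. Then $Y(z)$ is a uniform word of length $n+s'$. The average of $\mu_z(u)$ over these tuples is therefore $d^{-\ell}\binom{n+s'}\ell$, for every $u\in\Sigma^\ell$.

Thus $\alpha_0=D\sum_z\mu_z(u)$ does not depend on $u$, and

$$\sum_z(D+a_z)\,\mu_z(u)=\alpha_0+\sigma\kappa f_P(u).\tag{4}$$

The coefficients $D+a_z$ are nonnegative integers with sum at most $2D^2$.

*Bounding a typical word.* Let $\Delta=\ell^4$. Call a word *balanced* if, in each prefix of length $p$, each letter occurs $p/d\pm\Delta$ times. The inserted letters change these deviations by at most $\ell\le\Delta/2$. By Hoeffding's inequality and a union bound, $Y(z)$ is unbalanced with probability at most $2dn\,e^{-\ell^2/2}$.

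Let $w$ be balanced, with $|w|\le n+\ell$. Given an occurrence of $u$ in $w$, let $i_x$ be the rank of its $x$-th position among the positions of $w$ carrying the same letter. These ranks determine the occurrence, and balance gives $i_{x+1}>i_x-2\Delta$. So the positive integers $i_x+2\Delta(x-1)$ are strictly increasing and at most $n/d+2\ell\Delta$. Therefore

$$\binom wu\le\frac{(n/d+2\ell^5)^\ell}{\ell!}\le U,\qquad\text{where } U=e^{2d}\,\frac{(n/d)^\ell}{\ell!}.$$

By (3), $U/\kappa\le\ell^{O(s)}$. Since $d^{-\ell}\binom{n+s'}\ell\le U$, we also have $\alpha_0\le D^2U\le\ell^{O(s)}\kappa$.

*Sampling.* In one round, draw $D+a_z$ independent samples of $Y(z)$ for every $z$, and keep the balanced ones. The total number of occurrences of $u$ in a round lies in $[0,2D^2U]$. Its mean differs from (4) by at most

$$2D^2\cdot2dn\,e^{-\ell^2/2}(n+\ell)^\ell=e^{-\ell^2/2+O(\ell\log\ell)},$$

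which is at most $\kappa/(8|\Gamma|)$ by (3).

Let $\mathcal W$ collect the words of $r=\ell^{O(s)}$ independent rounds. By Hoeffding's inequality, we can choose $r$ so that, for each $u$, the average over the rounds is within $\kappa/(8|\Gamma|)$ of its mean except with probability $d^{-\ell}/100$. A union bound over $u$ proves the lemma, with $\alpha=r\alpha_0$ and $\beta=r\kappa$. ∎

### Proof of Lemma 4.2

We may assume that $\nu$ is large. Split the variables into $q=\lceil\nu^{1/3}\rceil$ groups of at most $g=\lceil\nu/q\rceil$ variables. Let $r=\lceil\log_2\nu\rceil$, and list $\Sigma$ as $x_1,\dots,x_d$.

For a group $i$ and an assignment $\xi$ to it, we build a *token* $\tau(i,\xi)$ as follows.

1. Encode $(i,\xi)$ injectively with $\lceil\log_d(q2^g)\rceil$ letters.
2. Cut the encoding into chunks of $r-2$ letters, padding the last one, and put $x_1x_2$ before each chunk.
3. Prepend $x_1^r\,x_2x_3\cdots x_d$.

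All tokens have the same length $b=(1+o(1))\,g/\log_2d$. This gives property 1, and also $qr<b$.

Tokens have two further properties. First, a factor of $r$ equal letters appears in a token only as its prefix. Second, the word $\varphi^{-1}\tau$ determines both $\varphi\in\Gamma$ and the token $\tau$, because its beginning reveals the action of $\varphi$ on all of $\Sigma$.

Let $P$ consist of the tuples $(\tau(i_1,\xi_1),\dots,\tau(i_c,\xi_c))$ such that $i_1<\dots<i_c$ and the assignments satisfy every clause whose variables all lie in these groups. It can be listed in the stated time.

Fix $u\in\Sigma^\ell$. Call a position a *mark* if a factor of the form $\varphi^{-1}\tau$ starts there. By the first property, two marks are more than $b-r$ apart. If there were $q+1$ marks, we would get $\ell>q(b-r)+b>qb$. So there are at most $q$ marks.

Each factorization counted by $F(u)$ selects $c$ marks. By the second property, each set of $c$ marks is selected at most once. Hence $F(u)\le\binom qc$.

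If equality holds, there are $q$ marks and every set of $c$ of them is selected. Since $c\ge2$, the marks carry the groups $1,\dots,q$ in order, and so they define a full assignment. Each clause lies within some $c$ groups and is therefore satisfied. This proves property 2.

For property 3, concatenate in order the $q$ tokens of a satisfying assignment. ∎

### Proof of Theorem 4.3

Given a $c$-CNF formula, apply Lemma 4.2, then Lemma 4.1 with $\sigma=1$, and build the network of $\mathcal W$. By (2), with probability at least $0.99$ every covering word $u$ satisfies

$$\big|C_{M_u}-|\Gamma|\alpha-\beta F(u)\big|\le\beta/4 .$$

All counts are then at most $\ell^{O(s)}\beta$. So we can fix $\varepsilon=\ell^{-O(s)}$ such that $\varepsilon C_M<\beta/2$ for all $M$.

Suppose that the formula is satisfiable. Since $F$ takes integer values, every motif $M_u$ with $F(u)<\binom qc$ has count at most $\mathrm{OPT}-\beta/2$. It is therefore not a $(1+\varepsilon)$-approximation. If the formula is unsatisfiable, no word has $F(u)=\binom qc$. We can thus decide satisfiability by evaluating $F$ on the returned motif. The error is one-sided and can be reduced by repetition.

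Since $s=O(\nu^{2/3})$, the construction time, $m$ and $1/\varepsilon$ are all $2^{O(\nu^{2/3}\log\nu)}$, while $N=2^{(1+o(1))\nu}$. The assumed algorithm would solve $c$-SAT in time $2^{(1-\gamma+o(1))\nu}$ for every $c$, contradicting SETH.

For the least frequent motif, the same argument applies with $\sigma=-1$. ∎

### Proof of Lemma 4.4

*Differences.* We first show that a set $Y$ of integers whose differences all lie in $\mathcal D$ has $|Y|\le\mathrm{cl}(G)$.

A sum of three of the numbers $a_v$, written in base $4k^2$, reveals the first three power sums of the indices. By Newton's identities, it determines the multiset of indices.

Translate $Y$ so that $0\in Y$. Represent each nonzero element as $a_v-a_w$ for an ordered edge $(v,w)$. Let $(v,w)$ and $(v',w')$ represent two distinct elements. Their difference is $a_x-a_y$ for some edge $xy$, so

$$\{v,w',y\}=\{w,v',x\}\quad\text{as multisets.}$$

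If $v\ne v'$ and $w\ne w'$, the left side has two entries outside $\{w,v'\}$, while the right side has at most one. So $v=v'$ or $w=w'$. In the first case the identity gives $\{w,w'\}=\{x,y\}$, and in the second it gives $\{v,v'\}=\{x,y\}$.

Ordered pairs that pairwise agree in a coordinate all agree in the same coordinate. Thus the $|Y|-1$ edges share an endpoint, and their other endpoints are pairwise adjacent. They span a clique of size $|Y|$.

*Upper bound.* Let $\lambda_0(p)$ be $2$ for even $p$ and $1$ for odd $p$. For $p<p'$ we have

$$\lambda_0(p)\lambda_0(p')\le2(p'-p).\tag{5}$$

Multiplying the square roots of (5) over consecutive points shows that $\psi$, computed with $\lambda_0$ in place of $\lambda$, is at most $\sqrt{\lambda_0(p_1)\lambda_0(p_r)}\le2$. Hence $\psi(X+z)\le2^{1+i}$ when $X+z$ contains $i$ bonus sites.

The shifts $z$ with $\psi(X+z)>0$ lie among $K+1$ consecutive integers. Call such a shift *good* if $X+z$ contains a bonus site.

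Suppose that $z$ and $z+2y$ are good, with $|y|\le L$, and let $f_i\in X+z$. Then $f_i+2y$ belongs to $X+z+2y$, so it is not a hole, and $y\in\mathcal D$. By the first part, any $2L$ consecutive integers contain at most $\mathrm{cl}(G)$ good shifts of each parity. There are thus at most $(6t+8)\,\mathrm{cl}(G)$ good shifts, and

$$\Psi(X)\le2(K+1)+(6t+8)\,2^{t+1}\mathrm{cl}(G)=O(t\,2^t\,\mathrm{cl}(G)).$$

*Lower bound.* Let $S$ be a clique of size $k_0$. Let $X$ consist of the even integers in $[0,K-2L]$ and the $tk_0$ distinct odd integers $f_i-2a_v$, for $1\le i\le t$ and $v\in S$. The odd integers also lie in $[0,K-2L]$.

For each $v'\in S$, the set $X+2a_{v'}$ consists of sites, avoids the holes and contains all $t$ bonus sites. Its endpoints are even, and (5) is an equality for all its consecutive points. Each of these $k_0$ shifts therefore contributes $2^{t+1}$. ∎

### Proof of Lemma 4.5

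The function $B$ is decreasing, and Stirling's formula gives $B(n)=\sqrt{2/(\pi n)}\,(1+O(1/n))$. By the choice of $R$ and $r_p$, for all integers $g\ge1$ and all sites $p$,

$$Q\,B(gR)=\frac{1+O(1/R)}{\sqrt{2g}},\qquad \max_{i\ge1}\binom{r_p}i=\binom{r_p}j=Q\,\lambda(p).\tag{6}$$

Call a set of positions of $W$ *regular* if it takes $R/2\pm R/(8K)$ positions from each of the $K$ blocks $0^R$, and at least one position from each block $0^A$. By Hoeffding's inequality, the number of irregular sets is at most

$$2^{|W|}\big(2Ke^{-R/(32K^2)}+2^{1-A}\big)\le2^Ze^{-\Omega(K^2)}\le\Lambda.\tag{7}$$

Here we used $|W|-Z=O(K\log k)$, $R\ge K^4$ and $\Lambda\ge2^Z/\mathrm{poly}(k)$.

*Upper bound.* A word without ones has at most $2^Z\le\Lambda2^t$ occurrences. By (7), it remains to count the regular occurrences of a word

$$u=0^{n_0}1^{j_1}0^{n_1}\cdots1^{j_r}0^{n_r},$$

where $r\ge1$ and all exponents are positive.

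A regular occurrence takes a zero from every block $0^R$. So the runs of ones of $u$ come from single sites $p_1<\dots<p_r$. The gaps $g_i=p_{i+1}-p_i$ satisfy $|n_i-g_iR/2|\le R/8$, and are therefore determined by $u$. Hence the site sets of all regular occurrences are translates of one set $X$.

The number of occurrences that use the sites $p_1,\dots,p_r$, one for each run of ones, is exactly

$$\binom{A+p_1R}{n_0}\binom{A+(K-p_r)R}{n_r}\prod_{i=1}^r\binom{r_{p_i}}{j_i}\prod_{i=1}^{r-1}\binom{g_iR}{n_i}.\tag{8}$$

By (6) and $K/R=o(1)$, this is at most

$$2^ZB(A)^2\prod_{i=1}^rQ\lambda(p_i)\prod_{i=1}^{r-1}B(g_iR)=(1+o(1))\,\Lambda\,\psi(\{p_1,\dots,p_r\}).\tag{9}$$

Summing over translates gives $(1+o(1))\Lambda\Psi(X)$, and Lemma 4.4 gives the claimed bound.

*Lower bound.* Take the set $X$ of Lemma 4.4, with gaps $g_i$. Define $u_0$ by $n_0=n_r=A/2$, $j_i=j$, and $n_i=g_iR/2$ for $0<i<r$. Its length is $A+j|X|+R\,\mathrm{diam}(X)/2$.

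For every translate of $X$ inside $[0,K]$, the two products in (8) attain the bounds used in (9). Each of the first two factors attains at least half of its bound, because for $0\le y\le KR$,

$$2^{-A-y}\binom{A+y}{A/2}=B(A)\prod_{i=1}^y\frac{A+i}{A+2i}\ge B(A)\Big(1-\frac{y(y+1)}{2A}\Big)\ge\frac{B(A)}2 .$$

Different translates give different occurrences. Hence $\binom W{u_0}\ge(1/4-o(1))\Lambda\Psi(X)$. ∎

### Proof of Lemma 4.6

If $\mathrm{cl}(G)\ge k_0$, Lemma 4.5 gives

$$\binom{\widehat W}{u_01^t}\ge\binom W{u_0}\binom{2t}t=\Omega(\theta\sqrt t),$$

which is at least $4\theta$ for large $k$. Choosing one occurrence in each copy of $\widehat W$ proves the first claim.

For the second claim, let $\mathrm{pre}(w)$ be the maximum, over words $u$, of the number of sets of positions of $w$ that spell a possibly empty prefix of $u$. Then $\binom wu\le\mathrm{pre}(w)$. Moreover,

$$\mathrm{pre}(ww')\le\mathrm{pre}(w)\,\mathrm{pre}(w'),$$

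because once the positions in $w$ are chosen, those in $w'$ must spell a prefix of the rest of $u$. It thus suffices to show $\mathrm{pre}(\widehat W)\le\theta$.

Fix $u$, and let $\mu=\max_v\binom Wv$. Consider sets $I$ of positions in $W$ and $I'$ of positions in $1^{2t}$ that together spell a prefix of $u$. There are three cases.

1. *$I$ is irregular.* By (7), there are at most $\Lambda4^t$ such pairs.
2. *$|I'|\le2j$.* There are at most $(|W|+1)\mu$ choices of $I$, and at most $(2t+1)^{2j}=2^{O(\log^2k)}$ choices of $I'$. This gives at most $\mu4^t$ pairs.
3. *$I$ is regular and $|I'|>2j$.* The word spelled by $I$ ends in $0$, has no factor $1^{2j+1}$, and is followed in $u$ by $1^{2j+1}$. It must be the part of $u$ before the first such factor. This gives at most $\mu4^t$ pairs.

If $\mathrm{cl}(G)\le k_0/\sqrt k$, Lemma 4.5 now yields

$$\mathrm{pre}(\widehat W)\le(\Lambda+2\mu)4^t=O\big(\theta\,t^2/\sqrt k\big)=O(\theta\,k^{-1/10}),$$

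which is at most $\theta$ for large $k$. ∎

### Proof of Theorem 4.7

Identify $0$ and $1$ with the two orientations of one edge of $H$. Let $y$ be a word containing one orientation of each other edge, once. Take the network of the single word $w=\widehat W^Jy$, and let $\ell=J(|u_0|+t)+|y|$. This value is computable without knowing a clique.

If $\mathrm{cl}(G)\ge k_0$, the covering word $(u_01^t)^Jy$ defines a motif of count at least $4^J\theta^J$.

Suppose instead that $\mathrm{cl}(G)\le k_0/\sqrt k$. Any subsequence of $w$ splits uniquely into a binary word and a subsequence of $y$, and the latter occurs once in $y$. By Lemma 4.6 and (2), every motif of the template, with any number of edges, has count at most $|\Gamma|\theta^J$.

Single counts and $\theta$ are computable in polynomial time. So when $2^J>|\Gamma|$, a $2^J$-approximation distinguishes the two cases, whether $\ell$ is prescribed or free. The same holds for maximizing $\binom{\widehat W^J}{u}$. It remains to choose $J$, using $J\le m\le2J|\widehat W|$.

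For NP-hardness, take $J=\lceil(2|\widehat W|)^{1/\gamma}\rceil$. Then $m\le J^{1+\gamma}$ is polynomial in $k$, and $m^{1-\gamma}\le J$.

For the second statement, start from a 3-CNF formula with $\nu$ variables and apply Theorem 2.4. Then $2|\widehat W|\le\nu^{C/2}$ for some constant $C$. Take $J=2^{\lceil\sqrt\nu\rceil}$. Since $\log_2m\ge\sqrt\nu$, we have $m/(\log_2m)^C\le J$. A polynomial-time algorithm with the stated ratio would decide the formula in time $2^{O(\sqrt\nu)}$, contradicting ETH. ∎

### Proof of Theorem 5.1

Consider edges of a timeline with times $t_1<\dots<t_\ell$, and the slot containing $t_1$. If $t_\ell-t_1\le\delta$, then for some $k\ge1$ the first $k$ edges are early and the others are late.

For a sequence of this form, the duration constraint is automatic when $k=\ell$. When $k<\ell$, it reads $t_\ell-\delta\le t_1$. This holds exactly when all the chosen late edges precede all the chosen early edges in the folded sequence. So steps 3 and 4 count each occurrence in (1) once.

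To implement step 3, fix $k$ and let $a=\lceil\ell/2\rceil$. We require the first $\ell-k$ letters of a word to be matched to late edges, and the others to early edges. For each position $e$ of a folded sequence, define:

- $S[x,e]$, the number of ways to match $x\in\Sigma^a$ as the first $a$ letters in that sequence, ending at $e$;
- $S'[e,y]$, the number of ways to match $y\in\Sigma^{\ell-a}$ as the remaining letters, after $e$ in that sequence.

The value required for the word $xy$ is $(SS')[x,y]$.

Each edge of a timeline lies in at most two folded sequences, so the inner dimension is at most $2n$. The matrices are filled by one forward and one backward scan, keeping a counter for each word of length at most $a$. This takes $O(n\sqrt N)$ operations.

The product $SS'$ splits into $O(1+n/\sqrt N)$ products of square matrices of order $O(\sqrt N)$, each costing $N^{\omega/2+o(1)}$. There are $\ell=N^{o(1)}$ values of $k$, and step 4 costs $N^{1+o(1)}$. The bound follows. ∎

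### Proof of Theorem 5.2

For each window $w$, the dynamic program has states $(i,p,E')$ with $E'\subseteq E_H$. A state stores the largest product over the first $i$ blocks such that $|w_1\cdots w_i|=p$ and $u_1\cdots u_i$ uses exactly the edges $E'$. A transition tries all ends of $w_{i+1}$ and all words $u_{i+1}$. All numbers have $O(m)$ bits, so the time is $d^b\,\mathrm{poly}(m)$.

Every candidate satisfies $\prod_i\binom{w_i}{u_i}\le\binom wu\le C_{M_u}$. Thus the count of the returned motif is at least the optimal product.

Assume $\mathrm{OPT}>0$. Each instance of a top motif lies in one of at most $m^{|E_H|+1}$ windows and spells one of $|\Gamma|$ words. So some window $w$ and covering word $u$ satisfy

$$\binom wu\ge\frac{\mathrm{OPT}}{|\Gamma|\,m^{|E_H|+1}}.$$

Group the occurrences of $u$ by the positions at which its first $k-1$ blocks end. There are at most $\binom m{k-1}$ groups. Each group defines a factorization of $w$ and has size at most $\prod_i\binom{w_i}{u_i}$. This proves the ratio.

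For $b=\lceil\log_2m\rceil$ we have $k-1\le m/\log_2m$. The binomial coefficient is then at most $(e\log_2m)^{m/\log_2m}$, which gives the first consequence.

For $b=\lceil(2/\gamma)\log_2m\rceil$, the binomial coefficient is at most $m^{\ell/b}\le2^{\gamma\ell/2}=O(N^{\gamma/2})$. The ratio is then at most $N^\gamma$ unless $N\le m^{O(1/\gamma)}$. In that case, computing all the counts takes polynomial time. ∎
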